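# A Short Proof That Vanilla SGD Learns a Single Index Model from Anisotropic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Braun, Minh and Imaizumi (2025) bound the number of samples that vanilla Stochastic Gradient Descent (SGD) on one ReLU neuron needs to weakly recover a Single Index Model (SIM) with anisotropic Gaussian inputs. This note gives a short, self-contained proof of their bound, with the same number of iterations for every information exponent. It rests on one observation: while the correlation is small and positive, the mean update lies in a fixed convex cone around the signal. The cone controls the norm of the weights as the correlation grows, and later keeps the correlation from falling back. The tools are Taylor's formula, convexity of the ReLU and Doob's inequality. Read literally, the published statement needs three repairs, and we give a counterexample for each. None of them changes the sample complexity.

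## 1 Introduction

In a SIM, the label depends on the input $x\in\mathbb R^d$ only through a projection $\langle x,w^*\rangle$. The model is a standard test of whether gradient methods can find a low-dimensional feature. Most guarantees concern isotropic inputs and algorithms that renormalize the weights after every step.

Braun, Minh and Imaizumi (2025), hereafter BMI, drop both restrictions. Their main theorem says that plain SGD attains constant correlation with $w^*$ for inputs $x\sim\mathcal N(0,Q)$, after a number of steps governed by $\operatorname{tr}Q$ rather than $d$. The difficulty is that the correlation and the norm of the weights evolve together. BMI handle it by decomposing $Qw^*$ and $Q^2w^*$ and estimating the gradient along each resulting direction with Hermite expansions. This raises a question:

> *Can a single inequality control both the correlation and the norm?*

It can. Let $v$ be the signal direction in whitened coordinates. At small positive correlation, the mean update $b$ satisfies $\langle b,v\rangle\ge\kappa\|b\|$ for a constant $\kappa>0$. This inequality is preserved under sums. So the total drift is at most a constant times the progress made along $v$, however many steps have been taken.

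The resulting proof needs no direction-by-direction estimates, no Hermite multiplication formula, and neither the Hanson–Wright nor the Bihari–LaSalle inequality. It also covers the last iterate. BMI state their theorem for that iterate, but their estimates apply only until the correlation first reaches a constant.

### 1.1 Related work

**Single Index Model.** Ben Arous, Gheissari and Jagannath (2021) introduced the information exponent and showed that it governs online spherical SGD. Mousavi-Hosseini et al. (2023) treated anisotropic inputs with a gradient flow normalized by the covariance. Our whitened coordinates and the time scale $\ell$ below appear in their work. More recently, Braun et al. (2025) studied phase retrieval with power-law covariance, and Barzilai and Shamir (2026) proved lower bounds for vanilla SGD. We know of no argument for the present theorem other than that of BMI.

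**Training dynamic.** Splitting SGD into a drift and a martingale, bounding the latter by Doob's inequality, and comparing the former with $\dot m=m^{k-1}$ is the method of Ben Arous et al. (2021). From BMI we take the plan of following the unnormalized overlap while the norm keeps its initial order, and the Gaussian integral in Lemma 1. The cone inequality plays the role of the margin in the perceptron proof of Novikoff (1962). Step 3 below is the usual descent-lemma argument for nonconvex SGD (see Ghadimi and Lan, 2013).

### 1.2 Notations

The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The variables $Z,Z'$ are independent standard Gaussians with density $\varphi$, and $H_j$ is the $j$-th Hermite polynomial. We write $\sigma(x)=\max(x,0)$ and $\sigma'(x)=\mathbf 1_{\{x>0\}}$. Limits are taken as $d\to\infty$, and constants do not depend on $d$.

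## 2 Learning a SIM

**Model.** The samples $(x^{(t)},y^{(t)})$ are i.i.d., with
$$x^{(t)}\sim\mathcal N(0,Q),\qquad y^{(t)}=f\big(\langle x^{(t)},w^*\rangle/c^*\big),\qquad c^*=\|Q^{1/2}w^*\|,$$
where $w^*$ is a unit vector.

**Assumption 1.** $\|Q\|=1$, and $(c^*)^2\ge\lambda$ for a constant $\lambda\in(0,1]$.

**Learning method.** Draw $w'\sim\mathcal N(0,I_d)$. Let $w^{(0)}$ be the positive multiple of $w'$ with $\|Q^{1/2}w^{(0)}\|=c_rc^*$, where $c_r\in(0,1]$ is a constant. SGD on the loss $1-y\sigma(\langle w,x\rangle)$ with learning rate $\eta>0$ is
$$w^{(t+1)}=w^{(t)}+\eta\,y^{(t)}\sigma'(\langle w^{(t)},x^{(t)}\rangle)\,x^{(t)}.$$

## 3 Main Results

### 3.1 Notation and Assumptions

Put
$$u_t=Q^{1/2}w^{(t)},\qquad v=Q^{1/2}w^*/c^*,\qquad m(u)=\langle u,v\rangle/\|u\|,$$
with $m(0)=0$. The correlation at time $t$ is $m_t=m(u_t)$.

**Assumption 2.** The link function satisfies $|f|\le1$ and $\mathbb Ef(Z)=0$. Its information exponent is $k=\min\{j\ge1:\mathbb E f(Z)H_j(Z)\ne0\}$.

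In particular, $f$ is orthogonal to all polynomials of degree less than $k$. BMI also require $\mathbb Ef(Z)^2=1$, which we do not use.

**Assumption 3.** $m_0>0$. That is, we condition on this event of probability $1/2$.

**Assumption 4.** There are constants $c>0$ and $\gamma'\in(0,1]$ such that
$$g(m):=\mathbb E\big[Zf(Z)\,\sigma'(mZ+\sqrt{1-m^2}\,Z')\big]\ge c\,m^{k-1}\qquad\text{for }0\le m\le\gamma'.$$

BMI write $g(m)$ as $\sum_j b_jc_jm^j$, where $b_j$ and $c_j$ are the normalized Hermite coefficients of $\sigma'$ and $xf(x)$. The two forms agree because $\mathbb E H_i(X)H_j(Y)=\mathbf 1_{\{i=j\}}\,j!\,m^j$ for standard jointly Gaussian $X,Y$ with correlation $m$. The sign is discussed in Remark 1.

### 3.2 Upper bound on the sample complexity

Define
$$\Theta=\frac{c^*}{\|Q^{1/2}\|_F},\qquad \ell=\begin{cases}1,&k=1,\\ \log(1/m_0),&k=2,\\ m_0^{2-k},&k\ge3.\end{cases}$$

**Theorem 1.** *Under Assumptions 1–4, there are constants $\delta,K>0$, depending only on $k,c,\gamma',\lambda$ and with $K=1$ when $k=1$, such that the following holds. Fix $c_r\in(0,1]$, a constant $A\ge Kc_r$ and any positive sequence $\epsilon_d\to0$. Take*
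$$\eta=A\,\epsilon_d^2\,\ell^{-1}\Theta^2,\qquad T=\lfloor\epsilon_d^{-2}\,\ell^2\,\Theta^{-2}\rfloor .$$
*Then*
$$\mathbb P(m_0\le\gamma'\ \text{ and }\ m_T<\delta)\to0.$$
*In particular, $m_T\ge\delta$ with probability $1-o(1)$ if $\Theta\to0$ or if $\gamma'=1$.*

In all three cases, $T$ is the number of iterations in Theorem 1 of BMI, and $A=1$ gives their learning rate.

**Remark 1.** The statement differs from the printed one in three ways. The appendix shows that it is false if any one of the changes is omitted.

1. *Signs.* BMI print Assumption 4 as $g(m)\le-cm^{k-1}$. In their proof this is offset by a reversed sign in the gradient of the loss. For the algorithm they define, the sign must be the one above. Likewise, $\log m_0$ in their learning rate is read as $\log(1/m_0)$, so that $\eta>0$.
2. *The constant $A$.* The value $A=1$ is allowed for every $c_r$ when $k=1$, and for $c_r\le1/K$ in general. A larger initialization can require a constant factor in $\eta$.
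3. *The condition $m_0\le\gamma'$.* SGD must start in the range covered by Assumption 4. This happens with probability $1-o(1)$ whenever the effective dimension $\Theta^{-2}$ diverges. If it fails, $w^{(0)}$ already has constant correlation.

## 4 Proof of Theorem 1

Section 4.1 treats the population gradient, Section 4.2 bounds the noise, and Section 4.3 combines them in a deterministic argument.

Write $x^{(t)}=Q^{1/2}z_t$ with $z_t\sim\mathcal N(0,I_d)$. The update becomes
$$\Delta_t:=u_{t+1}-u_t=\eta\,f(\langle v,z_t\rangle)\,\sigma'(\langle u_t,z_t\rangle)\,Qz_t .$$
For $z\sim\mathcal N(0,I_d)$ and $y=f(\langle v,z\rangle)$, let
$$\Phi(u)=\mathbb E\,y\sigma(\langle u,z\rangle),\qquad G(u)=\mathbb E\,y\sigma'(\langle u,z\rangle)z .$$
Since $|y|\le1$, we have $\Phi(u)\le\|u\|$ and $\|G(u)\|\le1$. The vectors $\xi_t=\Delta_t-\eta QG(u_t)$ are martingale differences, and
$$u_t=u_0+D_t+M_t,\qquad D_t=\eta\sum_{j<t}QG(u_j),\qquad M_t=\sum_{j<t}\xi_j. \tag{4.1}$$
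Cauchy–Schwarz gives $\|Qw^*\|\ge\langle Qw^*,w^*\rangle=(c^*)^2$, so
$$\langle Qv,v\rangle=\|Qw^*\|^2/(c^*)^2\ge(c^*)^2\ge\lambda. \tag{4.2}$$

### 4.1 Analysis of the population gradient

**Lemma 1 (cone).** *There is a constant $0<\kappa\le\min(\gamma',1/4)$ such that, whenever $0<m(u)\le\kappa$,*
$$\langle QG(u),v\rangle\ge\kappa\|QG(u)\|\qquad\text{and}\qquad\langle QG(u),v\rangle\ge\kappa\,m(u)^{k-1}.$$

*Proof.* Let $m=m(u)\in(0,1/4]$. Write $u/\|u\|=mv+\sqrt{1-m^2}\,n$ with $n$ a unit vector orthogonal to $v$. The component of $z$ orthogonal to $v$ and $n$ is centered and independent of $y\sigma'(\langle u,z\rangle)$. Hence, with $\beta=m/\sqrt{1-m^2}$,
$$G(u)=g(m)\,v+h\,n,\qquad h=\mathbb E\big[f(Z)Z'\mathbf 1_{\{Z'>-\beta Z\}}\big]=\mathbb E\big[f(Z)\varphi(\beta Z)\big]. \tag{4.3}$$
Expand $\varphi$ at $0$ to degree $k-1$. The polynomial part is orthogonal to $f$, and $\varphi^{(k)}$ is bounded. So $|h|\le Cm^k$ for some $C=C(k)\ge1$.

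Take $\kappa=\min\{\gamma',\ \lambda/4,\ \lambda c/(2C)\}$. For $m\le\kappa$, Assumption 4 gives $|h|\le\lambda g(m)/2$. By (4.2) and $\|Q\|=1$,
$$\langle QG(u),v\rangle\ge\lambda g(m)/2,\qquad\|QG(u)\|\le2g(m).$$
Both claims follow. ∎

The next lemma is used only after the correlation has reached a constant.

**Lemma 2.** *Let $u\ne0$.*

*(a) For all $\Delta\in\mathbb R^d$, $\ |\Phi(u+\Delta)-\Phi(u)-\langle G(u),\Delta\rangle|\le\|\Delta\|^2/\|u\|$.*

*(b) If $0<m(u)\le\gamma'$, then $\Phi(u)\ge(c/k)\,\|u\|\,m(u)^k$.*

*Proof.* (a) By convexity,
$$R=\sigma(\langle u+\Delta,z\rangle)-\sigma(\langle u,z\rangle)-\sigma'(\langle u,z\rangle)\langle\Delta,z\rangle\ge0 .$$
The left side of (a) is $|\mathbb E\,yR|$, which is at most
$$\mathbb ER=\frac1{\sqrt{2\pi}}\Big(\|u+\Delta\|-\|u\|-\frac{\langle u,\Delta\rangle}{\|u\|}\Big)\le\frac{\|\Delta\|^2}{\|u\|}.$$
The last step uses $2\|u\|\|u+\Delta\|\le\|u\|^2+\|u+\Delta\|^2$.

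(b) Let $m=m(u)$ and write $u=u^\perp+av$ with $a=m\|u\|$. Then $\Phi(u^\perp)=0$, because $y$ is centered and independent of $\langle u^\perp,z\rangle$. For $\theta\in(0,1]$, the correlation of $u^\perp+\theta av$ lies in $[\theta m,m]$. Since $\nabla\Phi=G$ by (a), and $\langle G(\cdot),v\rangle=g(m(\cdot))$,
$$\Phi(u)=a\int_0^1g\big(m(u^\perp+\theta av)\big)\,d\theta\ \ge\ ac\int_0^1(\theta m)^{k-1}d\theta=\frac ck\|u\|m^k.\qquad∎$$

### 4.2 Control of the initialization and the noise

Let $\zeta=\epsilon_d^{1/5}$ and $N_t=\sum_{j<t}\langle G(u_j),\xi_j\rangle$. We use Doob's inequality in this form: a square-integrable scalar or vector martingale $S$ satisfies $\mathbb P(\max_{t\le T}\|S_t\|>a)\le\mathbb E\|S_T\|^2/a^2$.

**Lemma 3.** *Under Assumptions 1–3, for any constant $A>0$, the following event $\mathcal E$ has probability $1-o(1)$: for all $t\le T$,*
$$\|M_t\|\le\zeta,\quad|N_t|\le\zeta,\quad\sum_{j<T}\|\Delta_j\|^2\le\zeta^2,\quad|\langle M_t,v\rangle|\le\zeta m_0,\quad\eta\sqrt T\le\zeta m_0 .$$
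*Moreover, if $\Theta\to0$ then $m_0\to0$ in probability.*

*Proof.* Write $m_0=X/Y$ with $X=\langle w',Q^{1/2}v\rangle$ and $Y=\|Q^{1/2}w'\|$. By symmetry, conditioning on $m_0>0$ does not change the law of $(|X|,Y)$. By (4.2), $X$ is Gaussian with variance in $[(c^*)^2,1]$. Also $\mathbb EY^2=\operatorname{tr}Q=(c^*/\Theta)^2$. Hence
$$\mathbb P(m_0\le\zeta^3\Theta)\le\mathbb P(|X|\le\zeta^2c^*)+\mathbb P\big(Y\ge c^*/(\zeta\Theta)\big)\le2\zeta^2 .$$
If $\Theta\to0$, then $Y\to\infty$ in probability because $\operatorname{Var}(Y^2)=2\operatorname{tr}Q^2\le2\operatorname{tr}Q$. This proves the last claim.

Now condition on an initialization with $m_0>\zeta^3\Theta$, which fixes $\eta$ and $T$. We have $\eta\sqrt T\le A\zeta^5\Theta\le A\zeta^2m_0$, which gives the fifth bound for large $d$. Given the past,
$$\mathbb E\|\xi_t\|^2\le\mathbb E\|\Delta_t\|^2\le\eta^2\operatorname{tr}Q^2\le\eta^2\Theta^{-2},\qquad\mathbb E\langle\xi_t,v\rangle^2\le\eta^2 .$$
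So $\|M_T\|^2$, $N_T^2$ and $\sum_{j<T}\|\Delta_j\|^2$ have mean at most $A^2\zeta^{10}$, and $\langle M_T,v\rangle^2$ has mean at most $A^2\zeta^4m_0^2$. By the inequalities of Doob and Markov, each of the first four bounds fails with probability at most $A^2\zeta^2$. ∎

### 4.3 Analysis of the noisy dynamic

Set $\delta=\kappa/8$, and $K=8^{k-1}/\kappa$ if $k\ge2$. Let
$$\rho=\|u_0\|\in[c_r\sqrt\lambda,\ c_r],\qquad\mu=\frac{c\,\rho\,(2\delta)^k}{4k}.$$
Both are bounded below by positive constants. We take $d$ so large that $\zeta\le\delta\min(\rho,\mu)/10$.

Assume that $\mathcal E$ holds and $m_0\le\gamma'$. By Lemma 3, it suffices to deduce $m_T\ge\delta$. We may assume $T\ge1$, since $T=0$ forces $k=2$ and $\log(1/m_0)<\epsilon_d$, so that $m_0\ge\delta$. Let $\tau$ be the first $t\le T$ with $m_t\ge2\delta$, and $\tau=T+1$ if there is none.

**Step 1: the norm is stable before $\tau$.** Let $p_t=m_0/4+\langle D_t,v\rangle/(2\rho)$. We show by induction that
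$$\|u_t-u_0\|\le2\rho/5\qquad\text{and}\qquad m_t\ge p_t\ge m_0/4\qquad\text{for }t<\tau. \tag{4.4}$$
Suppose this holds at all times before $t$. Lemma 1 applies at those times, and summing its first inequality gives $\langle D_t,v\rangle\ge\kappa\|D_t\|$. In particular $p_t\ge m_0/4$. By (4.1),
$$\langle u_t,v\rangle\ge(\rho-\zeta)m_0+\langle D_t,v\rangle\ge2\rho\,p_t\ge\kappa\|D_t\| .$$
Since $m_t<2\delta=\kappa/4$, we get $\|D_t\|\le\|u_t\|/4$. Therefore
$$\|u_t-u_0\|\le\zeta+\tfrac14\big(\rho+\|u_t-u_0\|\big),$$
which gives the first bound in (4.4). Then $\|u_t\|\le2\rho$, and so $m_t\ge p_t$.

**Step 2: the correlation reaches $2\delta$.** Suppose that $\tau=T+1$. For $t<T$, Lemma 1, (4.4) and $\eta\le\zeta m_0$ give
$$\frac{\eta\kappa}{2\rho}\,p_t^{k-1}\le p_{t+1}-p_t\le\frac{\eta}{2\rho}\le p_t .$$
Hence $\int_{p_t}^{p_{t+1}}x^{1-k}dx\ge(p_{t+1}-p_t)(2p_t)^{1-k}\ge\eta\kappa/(2^k\rho)$. Summing over $t$, with $p_0=m_0/4$ and $p_T\le m_T<\kappa/4$, yields
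$$\eta T\le\frac{2^k\rho}{\kappa}\int_{m_0/4}^{\kappa/4}x^{1-k}dx\le\frac{K\rho\,\ell}2\le\frac{A\ell}2 .$$
Here the integral is at most $\kappa/4$ if $k=1$, and at most $4^{k-2}\ell$ if $k\ge2$. But $T=\lfloor A\ell/\eta\rfloor\ge1$ implies $\eta T>A\ell/2$. This contradiction shows that $\tau\le T$.

**Step 3: the norm does not collapse after $\tau$.** First, $\|u_\tau\|\ge\rho/2$ and $m_\tau\le\gamma'$. If $\tau=0$, this holds by hypothesis. Otherwise $u_\tau$ is within $\zeta$ of $u_{\tau-1}$, so (4.4) gives the first bound, and
$$\langle u_\tau,v\rangle\le2\delta\|u_\tau\|+2\zeta\le\kappa\|u_\tau\|$$
gives the second. Lemma 2(b) now shows that $\Phi(u_\tau)\ge2\mu$.

We claim that $\|u_t\|\ge\mu$ for $\tau\le t\le T$. Suppose this holds at times $\tau,\dots,t-1$. Since $Q$ is positive semidefinite, $\langle G(u_j),\Delta_j\rangle\ge\langle G(u_j),\xi_j\rangle$. Summing Lemma 2(a) then gives
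$$\|u_t\|\ge\Phi(u_t)\ge\Phi(u_\tau)+N_t-N_\tau-\frac1\mu\sum_{j<T}\|\Delta_j\|^2\ge2\mu-2\zeta-\frac{\zeta^2}\mu\ge\mu .$$

**Step 4: the correlation stays above $\delta$.** Let $\Gamma(u)=\langle u,v\rangle-\delta\|u\|$. This function is superadditive, satisfies $\Gamma(u)\ge-2\|u\|$, and is positive exactly when $m(u)>\delta$.

Let $s\in[\tau,T]$ be the last time with $m_s\ge2\delta$. Step 3 gives $\Gamma(u_s)\ge\delta\mu$. Let $s<t\le T$, and suppose that $m_j>\delta$ for all $s<j<t$. These $m_j$ are also below $2\delta$, so $\Gamma(QG(u_j))\ge0$ by Lemma 1. From
$$u_t=u_s+\Delta_s+\eta\sum_{s<j<t}QG(u_j)+(M_t-M_{s+1})$$
we obtain $\Gamma(u_t)\ge\delta\mu-2\zeta-4\zeta>0$, that is, $m_t>\delta$. By induction $m_T>\delta$, which proves Theorem 1. ∎

## 5 Conclusion

The sample complexity bound of BMI follows from the fact that the mean update lies in a cone around the signal. The covariance enters the dynamics only through $0\preceq Q\preceq I_d$, the alignment $\langle Qv,v\rangle$ and a trace bound on the noise. This note does not address strong recovery, or BMI's separate lower bound for correlational statistical queries.

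## Supplementary Material

The examples below justify Remark 1 and play no part in the proof of Theorem 1. Each link function takes the values $\pm1$ almost everywhere, so it also meets BMI's normalization $\mathbb Ef(Z)^2=1$.

### A The sign in Assumption 4

Take $Q=I_d$ and $f=-\operatorname{sign}$, so that $k=1$. By symmetry $g\equiv-1/\sqrt{2\pi}$, and the printed assumption holds. On $\mathcal E$, equation (4.1) gives
$$\langle u_T,v\rangle\le2m_0-\eta T/\sqrt{2\pi}.$$
Since $m_0\to0$ in probability and $\eta T\to A$, we have $m_T<0$ with probability $1-o(1)$.

### B The constant $A$

Take $Q=I_d$, $A=c_r=1$ and $f(x)=\operatorname{sign}(|x|-a)$, where $a$ is the median of $|Z|$. Then $f$ is even and centered, and $0<\mathbb EZ^2f(Z)\le1$, so $k=2$. Formula (4.3) holds for either sign of $m$, and Taylor's formula gives
$$g(m)=\varphi(0)\,\mathbb E[Z^2f(Z)]\,m+O(m^2),\qquad h=O(m^2).$$
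Thus Assumption 4 holds. Since $\varphi(0)<1/2$ and $\|u_0\|=1$, there is a constant $r_0\in(0,1/2)$ such that $\|G(u)\|\le|\langle u,v\rangle|/2$ whenever $\|u-u_0\|\le r_0$ and $m_0\le r_0$.

On $\mathcal E$ we have $|\langle u_t,v\rangle|\le B_t:=2m_0+\|D_t\|$. So $B_{t+1}\le(1+\eta/2)B_t$ as long as $\|u_t-u_0\|\le r_0$. Since $\eta T\le\log(1/m_0)$, induction gives
$$B_t\le2m_0e^{\eta t/2}\le2\sqrt{m_0}\qquad\text{and}\qquad\|u_t-u_0\|\le2\sqrt{m_0}+\zeta$$
for all $t\le T$, provided $2\sqrt{m_0}+\zeta\le r_0$. This proviso holds with probability $1-o(1)$. Hence $m_T\to0$ in probability.

### C The condition $m_0\le\gamma'$

Take $Q=w^*(w^*)^\top$, so that $m_0=\Theta=1$. Choose $\alpha\in(-1,0)$ with $\mathbb P(\alpha\le Z\le1)=1/2$. Let $f=1$ on $[\alpha,1]$ and $f=-1$ elsewhere. Then $g(0)=\varphi(\alpha)-\varphi(1)>0$, so $k=1$ and Assumption 4 holds for small $\gamma'$. However, $W=f(Z)\sigma(Z)$ has mean $\varphi(0)-2\varphi(1)<0$. Fix $\theta>0$ with $q=\mathbb Ee^{\theta W}<1$.

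Write $u_t=\eta X_tv$. If $X_t>0$, the next increment is a fresh copy of $W$. Otherwise $X_{t+1}\le|\langle z_t,v\rangle|$. Therefore
$$\mathbb Ee^{\theta X_{t+1}}\le q\,\mathbb Ee^{\theta X_t}+\mathbb Ee^{\theta|Z|}.$$
Here $X_0=c_r/\eta$ and $T=\lfloor A/\eta\rfloor$. So $\mathbb Ee^{\theta X_{T-1}}$ stays bounded whenever $A/c_r\ge\theta/\log(1/q)$. In that case there is a constant $B\ge1$ with $\mathbb P(X_{T-1}\le B)\ge1/2$.

If $X_{T-1}\le B$ and $\langle z_{T-1},v\rangle>B$, then $X_T\le0$. Hence $\mathbb P(m_T\le0)\ge\mathbb P(Z>B)/2$, which does not tend to zero.
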